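# Schwarz's theorem for functions with non-independent variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradients of functions with non-independent variables are built from a dependent Jacobian matrix, whose columns come from $d$ separate dependency models. We ask when the associated partial derivatives commute, and when this matrix is the Jacobian of an actual change of variables. For smooth laws with continuous marginal densities, we prove that the two properties are equivalent and find all the cases in which they hold. The dimension, the domain and the dependency models are arbitrary. The inputs must split into independent blocks, each of which is a single variable, a Gaussian vector, or a member of one of three families generated by multi-affine polynomials. The tensor metric is then non-degenerate and is determined by the law of the inputs. Normal marginals allow only Gaussian vectors, whereas logistic marginals on $\mathbb R^d$ allow a family with exactly $2^d-d-1$ parameters.

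*Keywords:* Dependency models, Dependent Jacobian, Mixed partial derivatives, Moment measures, Multi-affine polynomials
**AMS**: 26B05, 62E10, 62H05.

## 1. Introduction

A dependency model expresses all the inputs of a function through one chosen input and further variables that are independent of it ([1, 2]). Differentiating this representation with respect to the chosen input gives a dependent partial derivative. Lamboni [3] collected the $d$ directions obtained in this way into a dependent Jacobian matrix $J$, and used the tensor metric $G=J^TJ$ to define gradients. Estimators of these gradients were derived in [4].

This terminology comes from the calculus of parametrized domains. However, each column of $J$ is computed in a different parametrization, so the columns need not fit together. In the Gaussian application of [4], $J$ is a constant correlation matrix and no difficulty arises. In contrast, consider a spherical bivariate Student vector with $m$ degrees of freedom. Its dependent partial derivatives are

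$$D_1=\partial_1+\frac{x_1x_2}{m+x_1^2}\,\partial_2,\qquad D_2=\frac{x_1x_2}{m+x_2^2}\,\partial_1+\partial_2 .$$

For $f(x)=x_1$ we have $D_2D_1f=0$, while $D_1D_2f(0,x_2)=x_2/(m+x_2^2)$. Thus Schwarz's theorem on mixed derivatives fails for a linear function. Since dependency models are not unique ([2]), one may hope to restore it by choosing other models.

In this paper, we determine for which laws and which dependency models Schwarz's theorem holds. To our knowledge, this question has not been considered before. Under the assumptions of Section 2, we show that

- the dependent partial derivatives commute if and only if $J$ is the Jacobian of a global change of variables, with no prior assumption on the rank of $J$;
- apart from independent inputs, this happens for exactly four families of laws and their products;
- each law has at most one dependent Jacobian with this property;
- no choice of models works when a bounded, Student or lognormal input depends on the other inputs.

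Section 3 states the results and compares them with earlier work. Section 4 treats some test cases, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

Let $\mathbf X=(X_1,\dots,X_d)$ have a density $\rho$ that is smooth (i.e., $C^\infty$) and positive on an open set $\Omega\subseteq\mathbb R^d$, and zero elsewhere. The subscript $\sim j$ removes the $j$th coordinate. We write $\partial_j$ and $\nabla$ for the formal derivatives, and $e_j$ for the $j$th basis vector.

**Assumption (A1).** For each $j$, we are given an open interval $I_j$, an open set $\mathcal Z_j\subseteq\mathbb R^{d-1}$ and a smooth diffeomorphism $R_j:I_j\times\mathcal Z_j\to\Omega$ such that the $j$th coordinate of $R_j(x_j,z)$ is $x_j$. Writing $(X_j,\mathbf Z_{\sim j}):=R_j^{-1}(\mathbf X)$, the variable $X_j$ is independent of $\mathbf Z_{\sim j}$.

The other coordinates of $R_j$ form the dependency function $r_j$ of [1, 4]. We do not require it to be triangular. Under (A1), the density $\rho_j$ of $X_j$ is smooth and positive on $I_j$.

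**Assumption (A2).** Each $\rho_j$ tends to zero at the finite endpoints of $I_j$, if there are any.

Equivalently, the marginal densities are continuous on $\mathbb R$.

The $k$th column of the dependent Jacobian $J$ is $J^{(k)}:=(\partial R_k/\partial x_k)\circ R_k^{-1}$. The dependent partial derivatives and the gradient are ([3, 4])

$$D_kf:=J^{(k)}\cdot\nabla f,\qquad grad(f):=G^{-1}\nabla f,\qquad G:=J^TJ,$$

where $G^{-1}$ is a generalized inverse. In particular, $J_{jk}=D_kx_j$ and $J_{jj}=1$. We also set

$$\phi_j:=-\rho_j'/\rho_j,\qquad g_j:=\phi_j'.$$

We regard $D_j$ as a vector field. Its flow is $T_j^t(R_j(x_j,z))=R_j(x_j+t,z)$, which is defined exactly when $x_j+t\in I_j$. The independence in (A1) gives

$$\rho(T_j^tx)\,\det\nabla T_j^t(x)=\rho(x)\,\frac{\rho_j(x_j+t)}{\rho_j(x_j)}.\tag{1}$$

For a vector field $V$, put $\delta(V):=\rho^{-1}\operatorname{div}(\rho V)$. Differentiating (1) at $t=0$ yields

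$$\delta(D_j)=-\phi_j(x_j).\tag{2}$$

An invertible affine change of $X_j$ multiplies $D_j$ by a constant, so it does not affect commutation. Finally, a polynomial is *multi-affine* if it has degree at most one in each variable.

## 3. Main results

We first construct four families of inputs, and then show that there are no others.

### *3.1. Four families of non-independent variables*

Let $n\ge2$, $\nu>0$ and $a\in(0,\infty)^n$. Let $P$ be a multi-affine polynomial in $n$ variables, and write $e^s:=(e^{s_1},\dots,e^{s_n})$. Table 1 lists four types of potentials $L:\mathcal S\to\mathbb R$, together with the associated marginal densities.

| Type | $L(s)$ | $\rho_j(x)$, up to a constant | Marginal law |
|---|---|---|---|
| I | $\frac12s^T\mathcal Rs$ | $e^{-x^2/2}$ | normal |
| II | $P(e^s)-a\cdot s$ | $\exp(a_jx-e^x)$ | log-gamma |
| III | $\nu\log P(e^s)-a\cdot s$ | $e^{a_jx}(1+e^x)^{-\nu}$, with $a_j<\nu$ | logit-beta |
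| IV | $a\cdot s-\nu\log u(s)$ | $e^{-a_jx}h_j(x)^\nu$, for $x>0$ | gamma or log-beta |

Table 1: The potentials and their marginal densities.

In types I–III, $\mathcal S=\mathbb R^n$. In type I, $\mathcal R$ is symmetric with unit diagonal. In types II and III, $P$ has non-negative coefficients. In type IV, each $h_j(t)$ is either $t$ or $1-e^{-t}$,

$$u(s):=P\big(h_1(s_1),\dots,h_n(s_n)\big),$$

and $\mathcal S$ is a connected component of $\{u>0\}$ on which every $\partial_ju$ is positive.

We call $L$ *admissible* if its Hessian is positive definite on $\mathcal S$ and $\int_{\mathcal S}e^{-L}<\infty$. In that case, let $\mathbf S$ have a density proportional to $e^{-L}$ on $\mathcal S$, and define

$$\Psi_j(s):=\phi_j^{-1}\big(\partial_jL(s)\big),\qquad j=1,\dots,n.\tag{3}$$

**Proposition 1.** *Let $L$ be admissible. Then $\Psi$ is a diffeomorphism of $\mathcal S$ onto an open set. The vector $\mathbf X:=\Psi(\mathbf S)$ has the marginals of Table 1 and satisfies (A1)–(A2) with $\mathbf Z_{\sim j}=\mathbf S_{\sim j}$. Its dependent Jacobian is*

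$$J_{jk}(\Psi(s))=\partial_k\Psi_j(s)=\frac{\partial_j\partial_kL(s)}{\partial_j^2L(s)}.\tag{4}$$

*Proof.* See Appendix A. □

**Remark 1.** Let $\mathcal A\subseteq\{0,1\}^n$ be the set of exponents of the monomials of $P$.

- A potential of type II is admissible if and only if $a$ is interior to the cone generated by $\mathcal A$. The vector $(e^{X_j})_j$ then ranges over the interior of that cone.
- A potential of type III is admissible if and only if $a/\nu$ is interior to the convex hull of $\mathcal A$. The vector $(e^{X_j}/(1+e^{X_j}))_j$ then ranges over the interior of that polytope.

Indeed, the Hessian is positive definite exactly when the cone (resp. the polytope) has full dimension. In that case, the gradient of $P(e^s)$ (resp. of $\log P(e^s)$) maps $\mathbb R^n$ onto its interior ([5], Section 4.2). Moreover, for a smooth strictly convex $L$ on $\mathbb R^n$, the function $e^{-L}$ is integrable exactly when $L$ has a critical point.

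### *3.2. Characterization of commuting dependent derivatives*

**Theorem 1.** *Assume (A1) and (A2). The following statements are equivalent.*

*(i) $D_jD_kf=D_kD_jf$ for all $j,k$ and every smooth $f$ on $\Omega$.*

*(ii) There is a diffeomorphism $\Psi$ from an open subset of $\mathbb R^d$ onto $\Omega$ whose Jacobian matrix is $J\circ\Psi$.*

*(iii) After an invertible affine change of each input, $\{1,\dots,d\}$ splits into blocks $B$ such that the vectors $\mathbf X_B$ are independent, $\Omega$ is the product of their domains, and $J$ is block diagonal. On every block with at least two elements, the domain, the law and the dependent Jacobian are those of Proposition 1 for an admissible potential.*

*Proof.* See Appendix B. □

The next corollary shows that Schwarz's theorem removes both the arbitrariness of the dependent Jacobian and the need for a generalized inverse.

**Corollary 1.** *Assume (A1), (A2) and (i).*

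*(a) At every point, $J$ is diagonally similar to a positive definite correlation matrix. In particular, $0<\det J\le1$ and $G$ is positive definite.*

*(b) Any other family of dependency models of $\mathbf X$ satisfying (A1) and (i) has the same dependent Jacobian, and hence the same tensor metric and gradients.*

*Proof.* Part (a) follows from (4).

For (b), we use the following result of Cordero-Erausquin and Klartag ([6], Proposition 1 and Theorem 2). A continuous convex function $L:\mathbb R^n\to(-\infty,+\infty]$ with $\int e^{-L}=1$ is determined, up to a translation, by the image of $e^{-L}ds$ under $\nabla L$. This image is called its moment measure.

Let $M$ be the set of indices $j$ for which $g_j>0$ on $I_j$. It depends only on the law of $\mathbf X$. By Table 1, each index outside $M$ is a block by itself. Let $L$ be the sum of the potentials of the blocks contained in $M$, taking $-\log\rho_j$ for a block $\{j\}$. Express $L$ in the original scales, normalize it, and extend it by $+\infty$.

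By Lemma 1 in Appendix A and (A2), $L$ is convex and continuous. By (3), its moment measure is the law of $(\phi_j(X_j))_{j\in M}$. This law therefore determines $\nabla^2L\circ(\nabla L)^{-1}$, which determines $J$ by (4). □

**Corollary 2.** *Assume (A1), (A2) and (i).*

*(a) If $X_j$ is not independent of $\mathbf X_{\sim j}$, then an affine function of $X_j$ has one of the laws of Table 1. In particular, $X_j$ cannot be bounded, Student or lognormal.*

*(b) If all the marginals are normal, then $\mathbf X$ is Gaussian and $J_{jk}=\Sigma_{jk}/\Sigma_{kk}$, where $\Sigma$ is its covariance matrix.*

*Proof.* Both statements follow from (iii). In (b), every block with at least two elements is of type I. For such a block, $\Psi(s)=\mathcal Rs$, so that $\mathbf X_B\sim\mathcal N(0,\mathcal R)$ and $J_B=\mathcal R$ in standardized variables. □

**Remark 2.** Assumption (A2) cannot be dropped. Let $\theta$ be any smooth decreasing bijection of $(0,\infty)$ with $\theta''>0$. Give $\mathbf S$ a density proportional to $e^{-s_1-s_2}$ on $\{s_1>0,\ s_2>\theta(s_1)\}$, and put

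$$X_1:=S_1-\theta^{-1}(S_2),\qquad X_2:=S_2-\theta(S_1).$$

Each $X_j$ is exponential and independent of $\mathbf S_{\sim j}$. With $b=\theta^{-1}(s_2)$, we have $x_2=\theta(b)-\theta(b+x_1)$. As a function of $b$, this decreases from $\infty$ to $0$ with a negative derivative. Hence $s\mapsto x$ is a diffeomorphism onto $(0,\infty)^2$, and (ii) holds. Exponential marginals thus allow an arbitrary function in place of a polynomial.

### *3.3. Links to other works*

Once (ii) is known, $\mathbf S=\Psi^{-1}(\mathbf X)$ is a vector in which each coordinate is a function of the others plus an independent noise, and the inputs $X_j$ are these noises. For two variables, this is the non-identifiable case of additive noise models, studied by Hoyer et al. [7] and by Zhang and Hyvärinen [8]. For noises supported on $\mathbb R$, the three marginal laws of types I–III already appear in [8]. Lemma 3 below follows their idea of extracting a differential equation from a mixed derivative of a log-density.

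In the variables $e^s$, the densities $e^{-L}$ of types II and III have gamma and beta-prime conditionals. Such models, and the tensor-product argument used in Lemma 4, belong to the theory of conditional specification of Arnold, Castillo and Sarabia [9].

Type IV contains the Matsumoto–Yor property ([10]). Koudou and Vallois [11] classified its bivariate analogues on half-lines with an unknown transformation, and Gyotoku [12] studies bivariate independence-preserving maps through planar webs. Multivariate versions are known for prescribed transformations on trees ([13, 14, 15]). The Hessian in (4), viewed as a function of $\nabla L$, is the Stein kernel of Fathi [16].

Theorem 1 holds in every dimension, and neither the transformation, the marginals, the domain nor a graph is prescribed. More importantly, the vector $\mathbf S$ is not assumed to exist. The flows in (i) may be incomplete, $J$ may be singular, and $\Omega$ could be a union of many orbits. Most of the proof is devoted to these possibilities and to the convexity of $L$.

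### *3.4. Computation of the dependent gradient*

On a block, let $H:=\nabla^2L(s)$ and let $\Lambda$ be its diagonal part. Equation (4) reads $J=\Lambda^{-1}H$. At $x=\Psi(s)$, we obtain

$$grad(f)(x)=H^{-1}\Lambda^2H^{-1}\nabla f(x)=G^{-1}J^{-T}\,\nabla(f\circ\Psi)(s).$$

The randomized estimators of [4] may therefore be applied to $f\circ\Psi$. For types I–III we have $\mathcal S=\mathbb R^n$. Every evaluation of $f$ then satisfies the constraints that define $\Omega$, whatever the bandwidth.

## 4. Test cases

*Logistic marginals.* Suppose that $\Omega=\mathbb R^d$ and that all the marginals are standard logistic. This is type III with $\nu=2$ and $a_j=1$. Potentials of this form are stable under reflections of coordinates and under taking independent products, a single variable corresponding to $P=1+t_j$. By Theorem 1 and Remark 1, the laws that admit commuting derivatives are exactly those given by

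$$L(s)=2\log\sum_{A\subseteq\{1,\dots,d\}}c_A\,e^{\sum_{j\in A}s_j}-\sum_{j=1}^ds_j,\qquad\text{with all }c_A>0.$$

By the uniqueness result of [6], two polynomials give the same law if and only if they differ by a positive factor and positive rescalings of the variables. The family thus has exactly $2^d-d-1$ parameters, against $d(d-1)/2$ for normal marginals.

*Linear constraints.* By Remark 1, every full-dimensional polytope with vertices in $\{0,1\}^d$ carries laws with beta marginals whose dependent derivatives commute on the logit scale. The choice $P=1+t_1+\dots+t_d$ gives the Dirichlet laws.

*Clayton copulas.* Take type IV with $u=1-\sum_je^{-s_j}$ and $a_j=1$. Then $e^{-\mathbf S}$ has a Dirichlet law, and $1/(e^{X_j}-1)=e^{-S_j}/u(\mathbf S)$. These are ratios of independent exponential variables to a common gamma variable of shape $\nu+1$. Hence $\mathbf X$ has the Clayton copula with parameter $1/(\nu+1)$.

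*Gamma marginals on a graph.* For a symmetric matrix $W$, take $u=\det(\operatorname{diag}(s)-W)$ on the set where $\operatorname{diag}(s)-W$ is positive definite, and let $\Gamma$ be the inverse of this matrix. The Hessian $(\nu\Gamma_{jk}^2)$ is positive definite by the Schur product theorem, and $e^{-L}$ is integrable because $s_j>W_{jj}$. We obtain

$$X_j=1/\Gamma_{jj},\qquad J_{jk}=\Gamma_{jk}^2/\Gamma_{jj}^2 .$$

For trees, $\mathbf S$ has the law studied in [13]. The exponent $\nu=-1/2$, which lies outside (A2), gives the random potential of Sabot, Tarrès and Zeng [17].

## 5. Conclusion

We have found all the smooth laws with continuous marginal densities, and all their dependent Jacobians, for which Schwarz's theorem holds. In these cases, the dependent partial derivatives are ordinary partial derivatives in a global system of coordinates, and the law of the inputs determines the gradient. In every other case, some mixed derivatives depend on the order of differentiation.

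Marginals that violate (A2), such as uniform and exponential ones, are not covered. Remark 2 shows that their classification must take a different form. It would also be useful to express the admissibility of type IV through the coefficients of $P$, as Remark 1 does for types II and III.

## Appendix A Proof of Proposition 1

**Lemma 1.** *Let $\mathcal S\subseteq\mathbb R^n$ be open and connected. Let $L$ be smooth on $\mathcal S$ and tend to $+\infty$ at every boundary point. Assume that $\nabla^2L$ is invertible everywhere and positive semi-definite at one point. Then $\nabla^2L$ is positive definite, $\mathcal S$ is convex, and $\nabla L$ is a diffeomorphism onto an open convex set.*

*Proof.* The signature of the Hessian is constant, so the Hessian is positive definite. Fix $s\in\mathcal S$. The set of $s'\in\mathcal S$ with $[s,s']\subset\mathcal S$ is open. It is also closed in $\mathcal S$, because $L\le\max(L(s),L(s'))$ on such a segment and the sublevel sets of $L$ are closed in $\mathbb R^n$. Hence $\mathcal S$ is convex.

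The inequality $L(s')-L(s)\le\nabla L(s')\cdot(s'-s)$ shows that $|\nabla L|\to\infty$ at the boundary. Thus $L$ is a convex function of Legendre type. Its gradient is therefore a bijection onto the interior of the domain of its convex conjugate ([18], Theorem 26.5). The inverse is smooth since the Hessian is invertible. □

Now let $L$ be admissible, and fix $s_{\sim j}$ in the projection of $\mathcal S$. We define a smooth function $\beta_j(s_{\sim j})$ as follows.

- In type I, set $\beta_j:=\sum_{k\ne j}\mathcal R_{jk}s_k$.
- In types II and III, write $P(e^s)=A+Ce^{s_j}$. The condition $\partial_j^2L>0$ gives $C>0$, and also $A>0$ in type III. Set $\beta_j:=\log C$ and $\beta_j:=\log(C/A)$, respectively.
- In type IV, $u=A+Ch_j(s_j)$ with $C>0$. This function is positive somewhere and tends to $-\infty$ as $s_j\to-\infty$. It has a single zero $-\beta_j$, and it is a positive multiple of $h_j(s_j+\beta_j)$.

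In every case, $s\in\mathcal S$ if and only if $s_j+\beta_j\in I_j$, and

$$e^{-L(s)}=\rho_j\big(s_j+\beta_j(s_{\sim j})\big)\,q_j(s_{\sim j})$$

for a positive function $q_j$. Since $g_j>0$, it follows that $\Psi_j=s_j+\beta_j$. Thus $X_j$ has density $\rho_j$ and is independent of $\mathbf S_{\sim j}$.

By Lemma 1, $\Psi$ is a diffeomorphism. So (A1) holds with $R_j(x_j,z):=\Psi(s)$, where $s_{\sim j}=z$ and $s_j=x_j-\beta_j(z)$. This gives $J^{(j)}\circ\Psi=\partial_j\Psi$. Differentiating $\partial_jL=\phi_j(\Psi_j)$ and using $\partial_j\Psi_j=1$ gives (4). Assumption (A2) is read from Table 1. □

## Appendix B Proof of Theorem 1

Proposition 1 gives (iii)⇒(ii). Under (ii), we have $(D_kf)\circ\Psi=\partial_k(f\circ\Psi)$, which gives (i).

From now on, assume (i). We use the standard fact that the flow of a vector field preserves, on its whole domain, every vector field that commutes with it. We first identify the marginals, then describe the orbits of the flows, and finally show that there is only one orbit.

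### *B.1. The marginal distributions*

**Lemma 2.** *We have $D_jJ_{jk}=0$, and the matrix $K_{jk}:=g_j(x_j)J_{jk}$ is symmetric. Moreover,*

$$\phi_k\big((T_j^tx)_k\big)=\phi_k(x_k)+J_{jk}(x)\,\big[\phi_j(x_j+t)-\phi_j(x_j)\big].\tag{5}$$

*Proof.* Firstly, $D_jJ_{jk}=D_jD_kx_j=D_kD_jx_j=0$. Secondly, the identity $\delta([V,W])=V\delta(W)-W\delta(V)$ and (2) give $D_k\phi_j=D_j\phi_k$, that is, $K_{jk}=K_{kj}$. Hence $D_j\phi_k=J_{jk}D_j\phi_j$. As $J_{jk}$ is constant along the trajectories of $D_j$, integration gives (5). □

No $g_j$ vanishes identically, since a density of the form $Ce^{cx}$ on $I_j$ cannot satisfy (A2). If $J_{jk}\ne0$ at a point, then $J_{jk}\neq0$ along the whole $D_j$-trajectory of that point, on which $x_j$ runs through $I_j$. Therefore $J_{jk}\not\equiv0$ if and only if $K_{jk}\not\equiv0$.

Call $j\ne k$ *linked* in this case. The relation is symmetric, and we define the *blocks* as its connected components. Then $J$ is block diagonal. An index that forms a block by itself is called *single*.

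We temporarily introduce a fifth type of marginal:

$$\text{type V:}\qquad\rho_j(x)\propto e^{-a_jx}\sin^\nu x\quad\text{on }(0,\pi),\qquad a_j\in\mathbb R,\ \nu>0.$$

**Lemma 3.** *In a block with at least two elements, after affine changes, all the marginals are of one and the same type among I–V, with a common $\nu$.*

*Proof.* Where $g_j\ne0$, put $\kappa_j:=(\log|g_j|)''/g_j$. Let $j,k$ be linked and let $W:=\{K_{jk}\ne0\}$. On this open set, Lemma 2 gives

$$D_j\log|K_{jk}|=(\log|g_j|)'(x_j),\qquad D_kD_j\log|K_{jk}|=\kappa_j(x_j)K_{jk}.$$

Exchanging $j$ and $k$ yields $\kappa_j(x_j)=\kappa_k(x_k)$ on $W$. Applying the formal derivative $\partial_j$, we get $\kappa_j'(x_j)=0$ on $W$. By following a $D_j$-trajectory that meets $W$, we see that this holds at every $x_j$ with $g_j(x_j)\ne0$.

So $\kappa_j$ is constant on each component of $\{g_j\ne0\}$, and there $(\log|g_j|)'=\kappa_j\phi_j+c_j$ for a constant $c_j$. The right-hand side is locally bounded on $I_j$, so $g_j$ cannot reach zero inside $I_j$. Thus $\kappa_j$ is a constant $\kappa$, common to the block, and

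$$\phi_j'=\tfrac\kappa2\,\phi_j^2+c_j\phi_j+b_j\quad\text{on }I_j.\tag{6}$$

Suppose $\kappa=0$. Then $\log\rho_j$ extends smoothly to $\mathbb R$, and (A2) forces $I_j=\mathbb R$. Integrability leaves type I when $c_j=0$, and type II otherwise.

Suppose $\kappa\ne0$, and put $\nu:=2/|\kappa|$. The function $v:=\rho_j^{\kappa/2}$ solves $v''=c_jv'-\frac{\kappa b_j}2v$. Any solution that is positive on $\mathbb R$ is a positive combination of one or two real exponentials.

If $\kappa<0$, then $\rho_j=v^{-\nu}$ cannot tend to zero at a finite point. So $I_j=\mathbb R$, and we obtain type III. If $\kappa>0$, then $I_j$ is a component of $\{v>0\}$ by (A2), and $I_j\ne\mathbb R$ by integrability. Real characteristic roots give type IV, and non-real roots give type V.

It remains to separate I from II, and IV from V. The range of $\phi_j$ is all of $\mathbb R$ exactly in types I and V. By (5), this property passes from $j$ to every index linked to $j$. □

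We make these affine changes from now on. Note that $g_j>0$ for every non-single $j$.

### *B.2. The orbits*

The *orbit* of $p\in\Omega$ is the set of points reached from $p$ by finitely many flows $T_j^t$. The orbits form a partition of $\Omega$. The flows preserve each field $\sum_kc_kD_k$ with constant coefficients, and hence its zeros. So $N_p:=\ker J(p)$ is constant on each orbit.

**Lemma 4.** *For each $p\in\Omega$, there are a connected open set $\mathcal S_p\ni0$ and smooth maps $L_p:\mathcal S_p\to\mathbb R$, $\Psi_p:\mathcal S_p\to\Omega$, with $L_p(0)=0$ and $\Psi_p(0)=p$, such that the following hold.*

*(a) $\partial_jL_p=\phi_j(\Psi_{p,j})$.*

*(b) For $s\in\mathcal S_p$, the segment $[s,s+te_j]$ lies in $\mathcal S_p$ if and only if $T_j^t\Psi_p(s)$ is defined. In that case, $\Psi_p(s+te_j)=T_j^t\Psi_p(s)$.*

*(c) $\mathcal S_p=\prod_B\mathcal S_B$, $L_p=\sum_BL_B(s_B)$ and $\Psi_p=(\Psi_B(s_B))_B$. Each $L_B$ tends to $+\infty$ at the boundary of $\mathcal S_B$. For a single index, $\Psi_j=p_j+s_j$ on $I_j-p_j$.*

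*(d) In type I, $L_B-|s_B|^2/2$ is multi-affine on $\mathcal S_B=\mathbb R^B$. In types II–IV, $L_B$ is, up to a constant, a potential of Section 3.1, not yet known to be admissible. In type V, $L_B=a\cdot s_B-\nu\log u$, where $u$ is smooth and $2\pi$-periodic in each variable, and $\mathcal S_B$ is a component of $\{u>0\}$.*

*Proof.* Firstly, we work on a small cube around $0$. Put $\psi(s):=T_1^{s_1}\cdots T_d^{s_d}p$. Commutation gives $\partial_k\psi=J^{(k)}(\psi)$, so $\partial_k[\phi_j(\psi_j)]=K_{jk}(\psi)$. This matrix is symmetric and block diagonal. Hence there is $L=\sum_BL_B$ with $L(0)=0$ and $\partial_jL=\phi_j(\psi_j)$.

For a non-single $j$, the function $\partial_jL$ solves (6) in the variable $s_j$. This equation becomes linear after the following substitutions.

| Type | Function $u$ | Equation |
|---|---|---|
| I | $L_B-\frac12\sum_{k\in B}s_k^2$ | $\partial_j^2u=0$ |
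| II | $L_B+a\cdot s_B$ | $\partial_j^2u=\partial_ju$ |
| III | $\exp((L_B+a\cdot s_B)/\nu)$ | $\partial_j^2u=\partial_ju$ |
| IV | $\exp((a\cdot s_B-L_B)/\nu)$ | $\partial_j^2u=0$ or $\partial_j^2u=-\partial_ju$, according to $h_j$ |
| V | $\exp((a\cdot s_B-L_B)/\nu)$ | $\partial_j^2u=-u$ |

Solving one variable at a time shows that $u$ belongs to the tensor product of the two-dimensional solution spaces. In particular, $u$ extends analytically to $\mathbb R^B$.

Take $\mathcal S_B:=\mathbb R^B$ in types I and II. In types III–V, take the component of $\{u>0\}$ that contains $0$. For a single index, take $L_B:=-\log\rho_j(p_j+s_j)$ plus a constant, on $I_j-p_j$. This defines $\mathcal S_p$ and $L_p$.

Secondly, we extend $\psi$. Set $\Psi_j:=\phi_j^{-1}(\partial_jL_p)$ for non-single indices, wherever this makes sense, and $\Psi_j:=p_j+s_j$ for single ones. Call $s\in\mathcal S_p$ *regular* if, near $s$, these formulas define a map into $\Omega$ with $\partial_k\Psi=J^{(k)}(\Psi)$ for all $k$. The origin is regular.

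Let $s$ be regular and let $x:=\Psi(s)$. For small $t$, we have $\Psi(s+te_j)=T_j^tx$. In types III, IV and V, it follows that $u(s+te_j)$ is a positive multiple of $1+e^{x_j+t}$, $h_j(x_j+t)$ and $\sin(x_j+t)$, respectively. By analyticity, this holds for all real $t$. Hence

$$[s,s+te_j]\subset\mathcal S_p\iff x_j+t\in I_j .$$

The same equivalence is immediate in types I and II and for single indices.

If $j$ is not single and $k$ lies in its block, the right-hand side of (5) is analytic in $t$ and equals $\partial_kL_p(s+te_j)$ for small $t$. The equality therefore holds whenever $x_j+t\in I_j$. The coordinates outside the block do not move. Thus $\Psi(s+te_j)=T_j^t\Psi(s)$ for all these $t$, and this is also clear for a single $j$.

The same identity holds at the points near $s$, and $T_j^t$ preserves every $D_k$. So $s+te_j$ is regular. Any two points of a connected open set are joined by a path of axis-parallel segments, and hence all points are regular. This proves (a) and (b).

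Finally, in type III, (b) shows that $\mathcal S_B$ contains every axis-parallel line that meets it. So $\mathcal S_B=\mathbb R^B$, and $P>0$ on the positive orthant. In type II, $\partial_j[P(e^s)]=e^{\Psi_j}>0$.

A multi-affine polynomial that is positive on the positive orthant has non-negative coefficients. To see this, set the variables of a given monomial equal to $\lambda$, set the others equal to $1/\lambda$, and let $\lambda\to\infty$. This gives the required signs in types II and III, the constant term being irrelevant in type II. In type IV, $\partial_ju/u=(h_j'/h_j)(\Psi_j)>0$. Statements (c) and (d) follow. □

By (b), $\Psi_p(\mathcal S_p)$ is the orbit of $p$. Replacing $p$ by another point of its orbit only translates $L_p$ and adds a constant to it. The Jacobian matrix of $\Psi_p$ is $J\circ\Psi_p$, and $\nabla^2L_p=K\circ\Psi_p$.

### *B.3. Exclusion of bounded marginals*

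**Lemma 5.** *No block is of type V.*

*Proof.* Suppose that $B$ is such a block. For any $p$, the image of $\mathcal S_B$ in the torus $(\mathbb R/2\pi\mathbb Z)^B$ is a component of $\{u>0\}$. So $u$ attains its maximum over $\mathcal S_B$. At that point, $\cot\Psi_j=\partial_ju/u=0$, that is, $\Psi_j=\pi/2$ for all $j\in B$.

Consequently, all the points of $\Omega$ that agree with $p$ outside $B$ are joined to one and the same point by the flows $T_j^t$, $j\in B$. Hence $\Psi_B(\mathcal S_B)$ is the whole corresponding section of $\Omega$, which is open in $\mathbb R^B$. By Sard's theorem, the block $J_B$ is invertible at some point of this section. It is then invertible at every point of it, since the kernel is constant on orbits. Lemma 1, applied to $-\log u$, shows that $\mathcal S_B$ is convex.

As $\partial_j\Psi_j=1$, we may write $\Psi_j=s_j+\beta_j(s_{\sim j})$. By Lemma 4(b), $\mathcal S_B$ is the region between the graphs of $-\beta_j$ and $\pi-\beta_j$. The first function must be convex and the second concave, so $\beta_j$ is affine. Thus $J_B$ is constant on the section.

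On this open set we have $g_j(x_j)J_{jk}=g_k(x_k)J_{kj}$, with $g_j=\nu/\sin^2$. This forces $J_{jk}(p)=0$ for all $j\ne k$ in $B$. Since $p$ is arbitrary, no two indices of $B$ are linked, which is a contradiction. □

### *B.4. Integrability along the orbits*

Let $U$ be the set of points near which the rank of $J$ is constant. It is open and dense in $\Omega$, and it is a union of orbits.

**Lemma 6.** *For $p\in U$, the set $\mathcal S_p$ and the function $L_p$ are invariant under translations by $N_p$. For almost every $p\in U$, the function $e^{-L_p}$ is integrable on $\mathcal S_p/N_p$. If $N_p=\{0\}$, the pull-back of $\rho\,dx$ by $\Psi_p$ is a constant multiple of $e^{-L_p}ds$.*

*Proof.* Firstly, fix $c\in\mathbb R^d$ and let $c(x)$ be its orthogonal projection on $N_x$. This function is smooth on $U$ and constant on orbits, and $\sum_kc_k(x)D_k=0$. Applying $\delta$ and using (2), we get

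$$\sum_kc_k\,\phi_k(x_k)=0\qquad\text{for all }x\in U,\ c\in N_x.\tag{7}$$

Hence $c\cdot\nabla L_p=0$ for $c\in N_p$. Since $L_p$ tends to $+\infty$ at the boundary, the invariance follows.

Secondly, we claim that $\Psi_p(s)=\Psi_p(s+v)$ implies $v\in N_p$. For a single index, $v_j=0$. For any other index, Lemma 4(d) gives $\partial_jL_p=A/C$, where $A$ and $C$ are finite sums of polynomials times exponentials of real linear forms, and $C>0$ on $\mathcal S_p$.

By Lemma 4(b), $\Psi_p(\sigma+v)=\Psi_p(\sigma)$ for $\sigma$ near $s$. So $A/C$ has period $v$ as a meromorphic function, and

$$t\mapsto A(tv)C(0)-A(0)C(tv)$$

vanishes on $\mathbb Z$. A non-zero exponential polynomial with real exponents has finitely many real zeros, so this function is zero. Its derivative at $0$ gives $(K(p)v)_j=0$. As $g_j>0$, we conclude that $J(p)v=0$.

Thirdly, we use the coordinates $y_j:=\phi_j(x_j)$ for non-single indices and $y_j:=x_j$ for single ones. The matrix $(D_ky_j)$ is symmetric with kernel $N_x$, so its range is $N_x^\perp$. Vectors of $N_x$ vanish on single indices, so (7) says that $y(x)\in N_x^\perp$ on $U$.

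Fix $p_0\in U$, and put $N:=N_{p_0}$ and $E:=N^\perp$. Let $Q\subset U$ be a neighbourhood of $p_0$ in the submanifold $\{y-y(p_0)\in N\}$. Choose it so small that

$$N_q\oplus E=N_q^\perp\oplus N=\mathbb R^d\qquad\text{for all }q\in Q.$$

If $q,q'\in Q$ lie on the same orbit, then $y(q)-y(q')\in N\cap N_q^\perp$, so $q=q'$. Together with the second step, this shows that

$$\Theta(q,s):=\Psi_q(s),\qquad q\in Q,\quad s\in\mathcal S_q\cap E,$$

is injective. Near $(q,0)$, it is a composition of flows and is therefore smooth. Its differential at $(q,0)$ is invertible by the two direct sums above. Let $w(q)>0$ be the density at $(q,0)$ of the pull-back of $\rho\,dx$ by $\Theta$.

Given $(q,s)$, join $0$ to $s$ by axis-parallel segments in $\mathcal S_q$. Let $F$ be the corresponding composition of flows, which is a diffeomorphism near $q$. By Lemma 4(b),

$$\Theta(q',s+t)=F(\Theta(q',t))\qquad\text{for }(q',t)\text{ near }(q,0).$$

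So the domain of $\Theta$ is open in $Q\times E$, and $\Theta$ is a local diffeomorphism. By (1) and Lemma 4(a), the pull-back density at $(q,s)$ is $w(q)e^{-L_q(s)}$. Injectivity now gives

$$\int_Qw(q)\int_{\mathcal S_q\cap E}e^{-L_q(s)}\,ds\,dq\le1 .$$

When $N=\{0\}$, the set $Q$ is one point with unit mass, and we obtain the last statement of the lemma.

The inner integral is thus finite for almost every $q$. Integrability on $\mathcal S_q/N_q$ depends only on the orbit, and the image of $\Theta$ is a neighbourhood of $p_0$. This proves the lemma. □

### *B.5. There is only one orbit*

**Lemma 7.** *Let $p\in U$ be such that $e^{-L_p}$ is integrable on $\mathcal S_p/N_p$. On each block with at least two elements, $L_B$ attains its minimum. In type I, $L_B$ is quadratic.*

*Proof.* The kernel splits along the blocks as $N_p=\bigoplus_BN_B$. So $m:=e^{-L_B}$ is integrable on $\mathcal S_B/N_B$.

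In type I, suppose that $|\partial_j\partial_kL_B|>1$ at a point. Choose the sign in $v=e_j\pm e_k$ so that the quadratic polynomial $t\mapsto L_B(s+tv)$ has a negative leading coefficient there. Then $m(s+tv)\to\infty$ as $t\to\infty$, uniformly for $s$ in a small ball. All translates of this ball have images of the same positive measure in the quotient, which contradicts integrability.

The second derivatives of $L_B$ are therefore bounded polynomials, that is, constants. The same argument with an arbitrary $v$ now shows that $L_B$ is convex. In types II and III, $L_B$ is convex because $P$ has non-negative coefficients. In these three types, integrability implies that $L_B$ tends to $+\infty$ at infinity in $\mathbb R^B/N_B$. So the minimum is attained.

In type IV, $\mathcal S_B$ is stable under the addition of non-negative vectors, by Lemma 4(b), and $u$ increases in each variable. Hence $m(s+t)\ge e^{-a\cdot t}m(s)$ for $t\in[0,1]^B$. Writing $\Pi$ for the quotient map, we obtain

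$$m(s)\le C\int_{\Pi(s+[0,1]^B)}m,$$

with $C$ independent of $s\in\mathcal S_B$. The right-hand side tends to zero as $\Pi(s)\to\infty$. Extended by zero, $m$ is continuous, so it attains its maximum. □

We can now prove (iii). For a non-single index, let $x_j^*$ be the unique zero of $\phi_j$. For a single index, choose any $x_j^*\in I_j$. The point $x^*$ does not depend on $p$.

At a minimum of $L_B$, Lemma 4(a) gives $\Psi_B=x_B^*$. By Lemmas 6 and 7, the orbit of almost every $p\in U$ contains $x^*$. These orbits are therefore one and the same orbit $O$, which has positive measure and is dense in $\Omega$.

Fix such a point $p$. By Sard's theorem, $J$ is invertible somewhere on $O$, and hence everywhere on $O$. Lemma 1 applies to each block with at least two elements. It shows that $\nabla^2L_B$ is positive definite, that $\Psi_p$ is a diffeomorphism onto $O$, and that $y(O)$ is open and convex. An open convex set is the interior of its closure. As $y(O)$ is dense in the open set $y(\Omega)$, we conclude that $O=\Omega$.

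By Lemma 6, $\Psi_p^{-1}(\mathbf X)$ has a density proportional to $\prod_Be^{-L_B}$. The blocks are thus independent, and the potentials of the blocks with at least two elements are admissible. In type I, translating the minimum to the origin gives $L_B=\frac12s^T\mathcal Rs$ up to a constant, where $\mathcal R$ has unit diagonal. Finally, Lemma 4(a) is (3), and the Jacobian matrix of $\Psi_p$ is $J\circ\Psi_p$. This is (iii). □
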